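# Minimax rates for group testing regression under dilution, with large groups and small training samples

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When specimens are pooled, dilution makes the accuracy of a test depend on the composition of the pool. Delaigle & Hall (2015) showed that a conditional prevalence $m(x)$ can still be estimated at the usual nonparametric rate, provided that the group sizes are bounded and the training samples used for calibration are of the same order as the whole study. We remove both restrictions and determine the optimal rate. Suppose that $m$ has Hölder smoothness $s$, the groups have sizes $\nu_1,\ldots,\nu_J$, the measurement error has variance $\sigma^2$, and the smaller training sample has size $n$. We show that the minimax mean squared error at a point is of order
$$\min\{1,\;J_e^{-2s/(2s+1)}+n^{-1}\},\qquad J_e=\sum_{j=1}^J(1+\nu_j\sigma^2)^{-1},$$
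with no relation imposed between $J$, $n$ and the group sizes. Besides regularity conditions, we assume that the prevalence is bounded away from 0 and 1, that the cutoffs are informative, and that the error distribution is known and satisfies a condition that allows its characteristic function to vanish. Unbounded groups also require fourth moments, separated biomarker means and, when the error dominates, a smooth error density. For a common group size and cutoff, and enough training data, we also obtain asymptotic normality and confidence intervals.

*Some key words:* Biomarker; Deconvolution; Local polynomial; Lower bound; Pooled data; Sensitivity; Specificity.

## 1. INTRODUCTION

In many screening studies the quantity of interest is the probability $m(x)$ that an individual with covariate value $x$ is positive, for instance for an infection. To save tests, $N$ individuals are assigned at random to $J$ groups, and one binary result is recorded for each group (Dorfman, 1943). That result typically indicates whether a noisy reading of the average biomarker concentration exceeds a cutoff. Its distribution therefore depends on the number of positive specimens in the group (Wein & Zenios, 1996), and this dependence has to be learned from training samples of individuals of known status.

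Without dilution, nonparametric estimators of $m$ were developed by Delaigle & Meister (2011), Delaigle et al. (2014) and, for homogeneous groups, Delaigle & Hall (2012). Wang et al. (2020) treated pooled continuous responses. With dilution, parametric models for $m$ were studied by McMahan et al. (2013), Wang et al. (2015), Warasi et al. (2017) and Yang & Hong (2026). The closest work to ours is Delaigle & Hall (2015). Their Theorem 4 shows that a local polynomial estimator converges as fast as if prevalence, specificity and sensitivity were known. It requires bounded groups, training samples of order $N$, and an error characteristic function that has no zeros and has polynomial or exponential tails. No lower bound is given. Large groups have been analysed in the related problem of learning from label proportions, where Busa-Fekete et al. (2025) used centring to obtain nearly optimal bounds governed by the number of groups. There the number of positives in each group is observed exactly, so no calibration is needed.

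Under the conditions in Section 4·1, we obtain upper and lower bounds that agree up to constants, uniformly in the numbers and sizes of the groups, the training sample sizes and the error variance. The main difficulty is that, for large groups, the training samples may not even determine the sensitivities consistently. We show that the dominant part of the calibration error amounts to a small change in the prevalence scale, and that it cancels when the prevalence is estimated.

## 2. MODEL AND RESPONSE CURVES

### 2·1. *Model and data*

We use the model of McMahan et al. (2013) and Delaigle & Hall (2015). Individual $i$ of group $j$ has a real covariate $X_{ij}$ with density $f_X$, a status $\widetilde Y_{ij}\in\{0,1\}$ and a biomarker concentration $B_{ij}$. These triples are independent and identically distributed. Put
$$m(x)=\mathrm{pr}(\widetilde Y_{ij}=1\mid X_{ij}=x),\qquad \theta=1-q=E\{m(X_{ij})\}.$$
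Given covariate and status, $B_{ij}$ has distribution $F_-$ for a negative individual and $F_+$ for a positive one. Both distributions are unknown. We observe the $X_{ij}$ and
$$Y_j^*=1(W_j>t_{0j}),\qquad W_j=\nu_j^{-1}\sum_{i=1}^{\nu_j}B_{ij}+U_j\qquad(j=1,\ldots,J).$$
The cutoffs $t_{0j}$ are fixed and known. The $U_j$ are independent of each other and of the triples, and are distributed as a variable $U$ with known characteristic function $\phi_U$ and variance $\sigma^2\ge0$. Without loss of generality $E(U)=0$.

Independently, we observe two independent training samples $W_1^\pm,\ldots,W_{n_\pm}^\pm$. They are distributed as $W^\pm=B^\pm+U$, where $B^\pm\sim F_\pm$ is independent of $U$. Let $n=\min(n_-,n_+)$, $N=\sum_j\nu_j$ and $\bar\nu=\max_j\nu_j$, and define
$$\omega_j=(\nu_j+\nu_j^2\sigma^2)^{1/2},\qquad a_j=\frac{\nu_j}{\omega_j},\qquad w_j=\frac{\nu_j}{\omega_j^2}=\frac1{1+\nu_j\sigma^2},\qquad J_e=\sum_jw_j .$$
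The standard deviation of $W_j$ is of order $1/a_j$, and $J_e$ will act as an effective number of tests.

### 2·2. *Response curves*

Write $\phi_\pm$ and $\mu_\pm$ for the characteristic function and mean of $F_\pm$, and put $\delta=\phi_+-\phi_-$ and $\Delta=\mu_+-\mu_-$. For $r\in[0,1]$, let $\phi_r$ and $\mu_r$ be the characteristic function and mean of $F_r=(1-r)F_-+rF_+$. Let $\Psi_j(r)$ be the probability that group $j$ tests positive when the prevalence is $r$. Then
$$\Psi_j(r)=(1-r)^{\nu_j}(1-\mathrm{Sp}^{(j)})+\sum_{k=1}^{\nu_j}\binom{\nu_j}{k}r^k(1-r)^{\nu_j-k}\,\mathrm{Se}^{(j,k)},\tag{1}$$
where $\mathrm{Sp}^{(j)}$ is the specificity and $\mathrm{Se}^{(j,k)}$ is the sensitivity when the group has $k$ positive members. Define
$$\mathcal I_j(\psi)=\frac1\pi\int_0^\infty\mathrm{Im}\{e^{-\mathrm i\nu_jt_{0j}t}\phi_U(\nu_jt)\psi(t)\}\,\frac{dt}t .$$
Under (A1) and (A2) below, the inversion formula of Gil-Pelaez (1951), applied to $\nu_jW_j$, gives
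$$\Psi_j(r)=\tfrac12+\mathcal I_j(\phi_r^{\nu_j}),\qquad b_j(r)\equiv\Psi_j'(r)/\nu_j=\mathcal I_j(\phi_r^{\nu_j-1}\delta).\tag{2}$$

Put $\gamma_j=\Psi_j(\theta)$ and $\mathcal B_j=b_j(\theta)$. Given $X_{ij}=x$, one specimen has characteristic function $\phi_\theta+\{m(x)-\theta\}\delta$ and the others have $\phi_\theta$. Hence
$$g_j(x)\equiv E(Y_j^*\mid X_{ij}=x)=\gamma_j+\mathcal B_j\{m(x)-\theta\}.\tag{3}$$
This is a centred form of identity (7) of Delaigle & Hall (2015).

## 3. ESTIMATORS

### 3·1. *Estimating the response curves, specificity and sensitivity*

Let $\widehat\phi_{W^\pm}$ be the empirical characteristic functions of the training samples. Let $\widehat\phi_\pm(t)$ be the point of the closed unit disc nearest to $\widehat\phi_{W^\pm}(t)/\phi_U(t)$, or zero if $\phi_U(t)=0$. Put $\widehat\phi_r=(1-r)\widehat\phi_-+r\widehat\phi_+$ and $\lambda(t)=\log^2(e+t)$. For $\nu_j\ge2$, define
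$$\widehat\Psi_j(r)=\tfrac12+\mathcal I_j\big(1_{T_j}\widehat\phi_r^{\,\nu_j}\big),\qquad T_j=\big\{t>0:\ t\le\nu_j^{-1/3}\ \text{ or }\ |\phi_U(t)|\ge(\nu_j/n)^{1/2}\lambda(t)\big\}.\tag{4}$$
For $\nu_j=1$, let $\widehat\Psi_j$ be linear, with $\widehat\Psi_j(0)$ and $\widehat\Psi_j(1)$ equal to the proportions of the negative and positive training readings that exceed $t_{0j}$.

In both cases $\widehat\Psi_j$ is a polynomial of degree at most $\nu_j$. Writing it in the form (1) defines $\widehat{\mathrm{Sp}}{}^{(j)}$ and $\widehat{\mathrm{Se}}{}^{(j,k)}$. We put $\widehat b_j=\widehat\Psi_j'/\nu_j$.

Powers of empirical characteristic functions were used in Remarks 2 and 4 of Delaigle & Hall (2015). Regularizing according to the size of $|\phi_U|$ follows Neumann (1997) and Hall & Meister (2007). The set $T_j$ involves no unknown quantity, so no bandwidth has to be chosen at this stage.

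### 3·2. *Estimating $q$*

Let $\eta_n=n^{-1/4}/100$ and $R_n=[\eta_n,1-\eta_n]$. We take $\widehat q=1-\widehat\theta$, where $\widehat\theta$ is the smallest minimizer over $r\in R_n$ of
$$\Big|\sum_jw_j\{\widehat\Psi_j(r)-Y_j^*\}\Big| .$$
We estimate the average slope $\mathcal B=J_e^{-1}\sum_jw_j\omega_j\mathcal B_j$ by $\widehat{\mathcal B}=J_e^{-1}\sum_jw_j\omega_j\widehat b_j(\widehat\theta)$.

### 3·3. *Estimating $m$*

Choose a kernel $\mathcal K$, a bandwidth $h$ and an order $p$. Let $z(u)=(1,u,\ldots,u^p)^{\rm T}$, $e_1=z(0)$, and
$$z_{ij}=z\Big(\frac{X_{ij}-x}h\Big),\quad k_{ij}=\frac1h\mathcal K\Big(\frac{X_{ij}-x}h\Big)z_{ij},\quad \bar k=\frac1N\sum_{j,i}k_{ij},\quad S_N=\frac1N\sum_{j,i}k_{ij}z_{ij}^{\rm T}.$$
The usual local polynomial weights are $\ell_{ij}=N^{-1}e_1^{\rm T}S_N^{-1}k_{ij}$. Our estimator is
$$\widehat m(x)=\widehat\theta+\widehat{\mathcal B}^{-1}e_1^{\rm T}S_N^{-1}\Gamma,\qquad \Gamma=\frac1{J_e}\sum_j\frac{Y_j^*}{\omega_j}\sum_i(k_{ij}-\bar k).\tag{5}$$
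We set $\widehat m(x)=1/2$ if (5) is undefined, and write $\widehat m_{\rm tr}(x)$ for $\widehat m(x)$ truncated to $[0,1]$.

When all groups have the same size and cutoff, (5) reduces to $\widehat\theta+(\widehat g-\bar Y^*)/\widehat b_1(\widehat\theta)$, where $\widehat g=\sum_{j,i}\ell_{ij}Y_j^*$ and $\bar Y^*=J^{-1}\sum_jY_j^*$. In that case it has essentially the form of the estimator of Delaigle & Hall (2015), with a different calibration step.

## 4. THEORETICAL PROPERTIES

### 4·1. *Conditions*

Fix $L\ge2$, $\alpha>0$ and $s>0$. Our conditions on the assay are the following.

(A1) $|\phi_\pm(t)|\le Lt^{-\alpha}$ for all $t>0$.

(A2) The second moments of $B^-$, $B^+$ and $U$ are at most $L$. If $\bar\nu>L$, then so are their fourth moments, and $\Delta\ge1/L$.

(A3) $|\phi_U(\nu_jt)|\le L|\phi_U(t)|$ for all $t$ and $j$.

(A4) If $\bar\nu\sigma^2>L^2$, then $U/\sigma$ has a density $f$ whose Lipschitz constant and Fisher information $\int f'^2/f$ are at most $L$.

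(A5) $1/L\le\theta\le1-1/L$ and, for all $j$ and all $r\in[0,1]$,
$$\mathrm{sgn}(r-\theta)\{\Psi_j(r)-\gamma_j\}\ge L^{-1}\min(1,a_j|r-\theta|).\tag{6}$$

For the smoothing step, let $I=[x-1/L,x+1/L]$ and $s_0=\lceil s\rceil-1$. We assume the following.

(B1) $\mathcal K$ is a bounded symmetric probability density supported on $[-1,1]$, and $p\ge s_0$.

(B2) $1/L\le f_X\le L$ on $I$.

(B3) $|m^{(s_0)}(u)-m^{(s_0)}(v)|\le L|u-v|^{s-s_0}$ for $u,v\in I$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $L$, $\alpha$, $s$, $p$ and $\mathcal K$.

For bounded groups and large enough $L$, (A4) and the second sentence of (A2) are void. Conditions (A1)–(A4) are then weaker than their counterparts in Delaigle & Hall (2015), who require $\alpha>1$ and bounds on two derivatives of $\phi_\pm$. In particular, a nonvanishing $\phi_U$ that obeys their tail condition (18) or (19) satisfies (A3). Condition (A3) also holds whenever $|\phi_U|$ is nonincreasing on $[0,\infty)$, which includes $U=0$. Since $|\sin\nu t|\le\nu|\sin t|$, it holds for uniform errors and their convolutions, whose characteristic functions have zeros. Normal and Laplace errors satisfy (A4).

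Condition (A5) says that the tests respond to changes in prevalence. It takes the place of the conditions that Delaigle & Hall (2015) impose for their likelihood estimator of $q$; we do not claim that either implies the other. The next result gives sufficient conditions. All proofs are in the Appendix.

**PROPOSITION 1.** *Assume* (A1), (A2) *and* (A4), *and let $f_0$ be a positive continuous function on the real line. There are constants $L'$ and $\nu_0$, depending only on $L$, $\alpha$ and $f_0$, such that* (6) *holds for group $j$, with $L'$ in place of $L$, in each of the following cases:*

(i) *$F_+$ is stochastically larger than $F_-$, and $\omega_j\mathcal B_j\ge1/L$;*

(ii) *$\nu_j\ge\nu_0$, $1/L\le\gamma_j\le1-1/L$, and either $\nu_j\sigma^2\le L^2$ or the density of $U/\sigma$ is at least $f_0$.*

In case (ii), the only requirement on the cutoff is that the test be neither almost always positive nor almost always negative. A small independent pilot study can arrange this. If the cutoff is the median reading of $k$ pilot groups of size $\nu_j$, then by Hoeffding's inequality $1/4\le\gamma_j\le3/4$ with probability at least $1-2e^{-k/8}$.

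### 4·2. *Properties of the calibration step*

**THEOREM 1.** *Under* (A1)–(A5),
$$E(\widehat q-q)^2+E\min\{1,(\widehat{\mathcal B}/\mathcal B-1)^2\}\le C(n^{-1}+J_e^{-1}).$$
*If $\bar\nu\le L$, then in addition every $\widehat{\mathrm{Sp}}{}^{(j)}$ and $\widehat{\mathrm{Se}}{}^{(j,k)}$ has mean squared error at most $C/n$.*

*Remark* 1. The second assertion cannot be extended to large groups. Take $U=0$, $F_-=N(y,1)$, $F_+=N(1+y,1)$, $n_-=n_+=n$, $\nu_j=\nu$ even and $t_{0j}=1/2$. Then $\mathrm{Se}^{(j,\nu/2)}=\Phi(y\nu^{1/2})$, where $\Phi$ is the standard normal distribution function. The laws of the training data under $y=0$ and $y=n^{-1/2}$ have Kullback–Leibler divergence 1. Thus these data cannot determine the sensitivity to an accuracy of smaller order than $\min\{1,(\nu/n)^{1/2}\}$. The first assertion of Theorem 1 holds even when $\nu/n\to\infty$.

### 4·3. *Minimax rate for estimating $m$*

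Our main result consists of the next two theorems.

**THEOREM 2.** *Under* (A1)–(A5) *and* (B1)–(B3), *for all $J$, $n_-$, $n_+$, $\nu_1,\ldots,\nu_J$ and $0<h\le1/L$,*
$$E\{\widehat m_{\rm tr}(x)-m(x)\}^2\le C\Big(h^{2s}+\frac1{J_eh}+\frac1n\Big).$$
*For $h=L^{-1}\min\{1,J_e^{-1/(2s+1)}\}$, the mean squared error is at most $C\min\{1,J_e^{-2s/(2s+1)}+n^{-1}\}$.*

For the lower bound, fix the group sizes, the cutoffs, $n_\pm$, the law of $U$, and a density $f_X$ satisfying (B2). Let $\mathcal P(L)$ be the set of triples $(m,F_-,F_+)$ for which (A1)–(A5) and (B3) hold with constant $L$.

**THEOREM 3.** *Suppose that $\mathcal P(L)$ is not empty. Every estimator $\check m$ computed from the training samples, the covariates and the readings $W_1,\ldots,W_J$ satisfies*
$$\sup_{\mathcal P(2L)}E\{\check m-m(x)\}^2\ge c\min\{1,\;J_e^{-2s/(2s+1)}+n^{-1}\}.$$
*The bound without the term $n^{-1}$ remains true if $F_-$, $F_+$ and $q$ are known and equal to those of any given member of $\mathcal P(L)$.*

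Theorem 2, applied with constant $2L$, shows that this bound is attained. The two theorems have three consequences.

First, as $J_e\to\infty$, the rate available when $q$, specificity and sensitivity are known can be achieved if and only if $n$ is at least of order $J_e^{2s/(2s+1)}$. For bounded groups and $s=2$, training samples of order $N^{4/5}$ are necessary and sufficient, in place of the order $N$ assumed by Delaigle & Hall (2015).

Secondly, for $J$ groups of common size $\nu$, the rate is the smaller of 1 and
$$\Big(\frac{1+\nu\sigma^2}J\Big)^{2s/(2s+1)}+\frac1n .$$
For a fixed number of tests, enlarging the groups leaves the first term of the same order until $\nu$ reaches order $\sigma^{-2}$, and increases it thereafter. This agrees with Table 1 of Delaigle & Hall (2015), where $\sigma$ is small and the errors of their estimator change little between $\nu=5$ and $\nu=15$.

Thirdly, the upper bound uses only the binary results, whereas the lower bound allows use of the readings. Under (A5), thresholding therefore costs at most a constant factor in minimax risk.

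### 4·4. *Limit distribution and confidence intervals*

Let $S=\int zz^{\rm T}\mathcal K$, $S^*=\int zz^{\rm T}\mathcal K^2$ and $\Lambda=e_1^{\rm T}S^{-1}S^*S^{-1}e_1$. Put
$$\beta_N=\sum_{j,i}\ell_{ij}m(X_{ij})-m(x).$$
This is the conditional bias of the local polynomial estimator for ungrouped data; see Fan & Gijbels (1996, Ch. 3) for its expansions.

**THEOREM 4.** *Consider a sequence of studies satisfying* (A1)–(A5) *and* (B1)–(B3) *with the same constants, where $m$ and $f_X$ are fixed and $f_X$ is continuous at $x$. In each study let the groups have a common size, which may diverge, and a common cutoff. Suppose that $h\to0$, $J_eh\to\infty$, $J_eh/n\to0$, and $g_1(x)$ is bounded away from 0 and 1. Then $\beta_N=O_p(h^s)$ and*
$$\frac{\widehat m(x)-m(x)-\beta_N}{v_N^{1/2}}\to N(0,1)\ \text{ in distribution},\qquad v_N=\frac{\Lambda\,g_1(x)\{1-g_1(x)\}}{Nh\,f_X(x)\,\mathcal B_1^2}.$$
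*Moreover, $\widehat v_N=\widehat g(1-\widehat g)\,\widehat b_1(\widehat\theta)^{-2}\sum_{j,i}\ell_{ij}^2$ satisfies $\widehat v_N/v_N\to1$ in probability.*

If also $J_eh^{2s+1}\to0$, then $\widehat m(x)\pm\Phi^{-1}(1-\varepsilon/2)\widehat v_N^{1/2}$ is a confidence interval with asymptotic coverage $1-\varepsilon$.

*Remark* 2. Suppose that there are a fixed number of combinations of size and cutoff, indexed by $l$, each satisfying the conditions of Theorem 4 with the same $h$. Compute $\widehat m$ for each, and average the results with weights proportional to $1/\widehat v_N$; weighting of unequal groups was used without dilution by Delaigle et al. (2014). The leading terms in (A.9) below are independent across $l$. After subtraction of the averaged bias, the average is therefore asymptotically normal with variance
$$\frac{\Lambda}{Nhf_X(x)}\Big(\sum_l\varpi_l/G_l\Big)^{-1},\qquad G_l=g_l(x)\{1-g_l(x)\}/\mathcal B_l^2,$$
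where $\varpi_l$ is the proportion of individuals in groups of type $l$. In Theorem 4 of Delaigle & Hall (2015), the place of this harmonic mean is taken by a factor that can be written as $\sum_l\varpi_lG_l+\sum_l\varpi_l(\mathcal A_l/\mathcal B_l-\mathcal D)^2$, with $\mathcal A_l=\gamma_l-\theta\mathcal B_l$ and $\mathcal D=\sum_l\varpi_l\mathcal A_l/\mathcal B_l$. The harmonic mean is never larger, and it is strictly smaller whenever the $G_l$ differ.

## APPENDIX

### A·1. *Bounds on the response curves*

We omit the index $j$ when considering a single group. Note that $\nu^{1/2}\le\omega\le C\nu$ and $a\ge c$. Let $\rho=\max(|\phi_-|,|\phi_+|)$, so that $|\phi_r|\le\rho$ for $r\in[0,1]$. Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

**LEMMA 1.** *Assume* (A1), (A2) *and* (A4). *Then $\rho(t)\le\exp\{-c\min(t^2,1)\}$. For each $c'>0$ there is a constant $C'$, depending on $c'$ and $L$, such that*
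$$\int_0^\infty|\phi_U(\nu t)|e^{-c'\nu t^2}dt\le C'/\omega .\tag{A.1}$$
*Moreover, for $r\in[0,1]$,*
$$|b(r)|\le C/\omega,\qquad|b'(r)|\le C\nu/\omega^2=Ca/\omega .\tag{A.2}$$

*Proof.* We have $\rho(t)\le1/2$ for $t\ge t_*=(2L)^{1/\alpha}$. Every characteristic function satisfies $1-|\phi(2t)|^2\le4\{1-|\phi(t)|^2\}$. For $0<t<t_*$, doubling $t$ until it enters $[t_*,2t_*)$ gives $1-\rho(t)^2\ge3t^2/(16t_*^2)$. This proves the first claim.

If $\nu\sigma^2\le L^2$, then $\omega\le C\nu^{1/2}$ and (A.1) is immediate. Otherwise $\omega\le C\nu\sigma$, and the density in (A4) satisfies $\sup f\le\int|f'|\le L^{1/2}$. Hence $\int(f^2+f'^2)\le C$. By Plancherel's identity and the Cauchy–Schwarz inequality, the Fourier transform of $f$ has $L^1$ norm at most $C$. Thus $\int|\phi_U(\nu t)|dt\le C/(\nu\sigma)$, which gives (A.1).

Since $|\delta(t)|\le C\min(t,t^{-\alpha})$, formula (2) gives
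$$|b(r)|\le C\int_0^1|\phi_U(\nu t)|e^{-c\nu t^2}dt+Ce^{-c\nu}\le C/\omega .$$
For $\nu=1$ we have $b'=0$. For $\nu\ge2$,
$$|b'(r)|=(\nu-1)|\mathcal I(\phi_r^{\nu-2}\delta^2)|\le C\nu\Big(\int_0^1te^{-c\nu t^2}dt+e^{-c\nu}\Big)\le C,$$
which suffices if $\nu\sigma^2\le L^2$.

Otherwise, put $G(y)=\mathrm{pr}(y+\nu U>\nu t_0)$. Its derivative has Lipschitz constant at most $L/(\nu\sigma)^2$. Let $\Sigma$ be a sum of $\nu-2$ draws from $F_r$ and let $B_1^\pm,B_2^\pm\sim F_\pm$, all independent. Then $b'(r)/(\nu-1)$ is the expectation of
$$G(\Sigma+B_1^++B_2^+)-G(\Sigma+B_1^++B_2^-)-G(\Sigma+B_1^-+B_2^+)+G(\Sigma+B_1^-+B_2^-).$$
The modulus of this expression is at most $L(\nu\sigma)^{-2}|B_1^+-B_1^-||B_2^+-B_2^-|$. Hence $|b'(r)|\le C\nu/\omega^2$. $\square$

### A·2. *The calibration error*

The next lemma is the main step. Although $\widehat\Psi_j(r)$ need not be close to $\Psi_j(r)$, it is within order $n^{-1/2}$ of $\Psi_j(r^\circ)$, for a change of scale $r\mapsto r^\circ$ that is common to all groups.

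**LEMMA 2.** *Assume* (A1)–(A4). *There exist an event $\mathcal E$ with $\mathrm{pr}(\mathcal E^c)\le C/n$, a random affine map $r\mapsto r^\circ$, and random variables $\Xi_j\ge0$ with $\|\Xi_j\|_2\le Cn^{-1/2}$, with the following property. On $\mathcal E$, for all $r\in R_n$ and all $j$, we have $|r^\circ-r|\le\eta_n$ and*
$$|r^\circ-r|+|\widehat\Psi_j(r)-\Psi_j(r^\circ)|+\omega_j|\widehat b_j(r)-b_j(r^\circ)|\le\Xi_j .$$

*Proof. Step* 1: *construction.* If $\bar\nu\le L$, take $r^\circ=r$, $H=0$ and $\tau=1$, and let $\mathcal E$ be the sure event.

If $\bar\nu>L$, let $\widehat\mu_\pm$ be the training sample means. Put $\widehat\mu_r=(1-r)\widehat\mu_-+r\widehat\mu_+$, $H=\max_\pm|\widehat\mu_\pm-\mu_\pm|$, and
$$r^\circ=r+(\widehat\mu_r-\mu_r)/\Delta .$$
Then $\mu_{r^\circ}=\widehat\mu_r$, $|r^\circ-r|\le LH$ and $\|H\|_4\le Cn^{-1/2}$.

Let $0<\tau\le L^{-1/2}$ be a constant to be chosen. On $[0,\tau]$ we have $|\phi_U(t)-1|\le Lt^2/2\le1/2$. Let $\mathcal E$ be the event that $LH\le\eta_n$ and that, in both training samples, the averages of $W$, $W^2$ and $W^2\min(1,\tau|W|)$ lie within $\tau$ of their expectations.

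We have $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le y^2\min(1,|y|)$ and $E\{W^2\min(1,\tau|W|)\}\le C\tau$. Hence, on $\mathcal E$ and for $0<t\le\tau$,
$$\widetilde\phi_\pm(t)\equiv\widehat\phi_{W^\pm}(t)/\phi_U(t)=\phi_\pm(t)+\mathrm it(\widehat\mu_\pm-\mu_\pm)+O(\tau t^2),$$
where the implied constant does not depend on $\tau$. Since $\mathrm{Im}\,\phi_\pm(t)=O(t)$ and $H\le\tau$, it follows that $|\widetilde\phi_\pm(t)|^2=|\phi_\pm(t)|^2+O(\tau t^2)$. By Lemma 1 we can fix $\tau$ so small that, on $\mathcal E$,
$$\widehat\phi_\pm(t)=\widetilde\phi_\pm(t),\qquad|\widehat\phi_\pm(t)|\le e^{-ct^2}\qquad(0<t\le\tau).\tag{A.3}$$
Chebyshev's inequality for the averages and Markov's inequality for $H^4$ give $\mathrm{pr}(\mathcal E^c)\le C/n$.

In both cases $r^\circ\in[0,1]$ on $\mathcal E$. The claim for $\nu=1$ follows from the variance bound for a sample proportion, so let $\nu\ge2$. With $\widehat\delta=\widehat\phi_+-\widehat\phi_-$, put
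$$D(t)=\frac{|\phi_U(\nu t)|}t\sup_{r\in R_n}\Big\{\big|1_T\widehat\phi_r^{\,\nu}-\phi_{r^\circ}^\nu\big|+\omega\big|1_T\widehat\phi_r^{\,\nu-1}\widehat\delta-\phi_{r^\circ}^{\nu-1}\delta\big|\Big\}(t)$$
on $\mathcal E$, and $D=0$ elsewhere. By (2) and (4) we may take $\Xi=LH+\int_0^\infty D(t)dt$. By Minkowski's inequality, it suffices to prove that $\int_0^\infty\|D(t)\|_2dt\le Cn^{-1/2}$.

Let $\xi(t)=n^{1/2}\max_\pm|\widehat\phi_{W^\pm}(t)-\phi_\pm(t)\phi_U(t)|$. By Hoeffding's inequality, each moment of $\xi(t)$ is bounded uniformly in $t$. Also $\|\xi(t)\|_2\le Ct$, by (A2). Projection onto the disc is a contraction, so $|\phi_U||\widehat\phi_\pm-\phi_\pm|\le n^{-1/2}\xi$. By (A3),
$$|\phi_U(\nu t)|\,|\widehat\phi_\pm(t)-\phi_\pm(t)|\le Ln^{-1/2}\xi(t).\tag{A.4}$$

*Step* 2: $t\notin T$. Here $t>\nu^{-1/3}$, and (A3) gives $|\phi_U(\nu t)|\le L(\nu/n)^{1/2}\lambda(t)$. We have $|\delta|\le2\rho$ and $\rho^{\nu-1}\le\exp(-c\nu^{1/3})$. The contribution of this range is therefore at most
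$$Cn^{-1/2}\nu^{3/2}e^{-c\nu^{1/3}}\int_{\nu^{-1/3}}^\infty\lambda(t)\rho(t)\frac{dt}t\le Cn^{-1/2},$$
because the integral is at most $C\log(2\nu)$.

*Step* 3: $t\in T$, $t>\tau$. Let $M=\max(\rho,|\widehat\phi_-|,|\widehat\phi_+|)\le1$. Factorizing the differences of powers, and using (A.4) and $|\phi_r-\phi_{r^\circ}|\le2LH$, we obtain
$$D(t)\le Ct^{-1}\nu^2M^{\nu-1}(n^{-1/2}\xi+H).$$
We claim that
$$\nu^2M^{\nu-1}\le C(1+\xi)^5/\lambda .\tag{A.5}$$
If $t\le\nu^{-1/3}$, then $\nu\le\tau^{-3}$ and $t\le1$, so (A.5) is trivial.

Otherwise the definition of $T$ gives $M\le\rho+\xi/(\nu^{1/2}\lambda)$. Since $\rho\le C/\lambda$, this implies $M\le C(1+\xi)/\lambda$. Also $\rho\le1-2c_1$ on $(\tau,\infty)$ for a constant $c_1>0$, so either $M\le1-c_1$ or $\xi>c_1\nu^{1/2}$. In both cases $\nu^2M^{\nu-2}\le C(1+\xi)^4$. Multiplying the two bounds proves (A.5).

By the Cauchy–Schwarz inequality, $\|D(t)\|_2\le Cn^{-1/2}/\{t\lambda(t)\}$. The integral of this bound over $(\tau,\infty)$ is at most $Cn^{-1/2}$.

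*Step* 4: $t\in T$, $t\le\tau$. If $\bar\nu\le L$, then (A.4) gives $D(t)\le Cn^{-1/2}\xi(t)/t$, whose $L^2$ norm is at most $Cn^{-1/2}$.

If $\bar\nu>L$, put
$$Q(t)=H+t^{-2}\max_\pm\big|\widetilde\phi_\pm(t)-\phi_\pm(t)-\mathrm it(\widehat\mu_\pm-\mu_\pm)\big| .$$
The expression inside the modulus is the centred sample mean of $(e^{\mathrm itW}-1)/\phi_U(t)-\mathrm itW$. This function is bounded by $Ct^2(1+W^2)$, so $\|Q(t)\|_2\le Cn^{-1/2}$.

We have $\delta(t)=\mathrm it\Delta+O(t^2)$. By the definition of $r^\circ$, the terms linear in $t$ cancel in
$$\widehat\phi_r-\phi_{r^\circ}=(\widehat\phi_r-\phi_r)-(r^\circ-r)\delta .$$
Thus, on $\mathcal E$,
$$|\widehat\phi_r-\phi_{r^\circ}|\le Ct^2Q,\qquad|\widehat\delta-\delta|\le CtQ,\qquad|\delta|\le Ct .$$
Together with (A.3) and Lemma 1, these bounds give
$$D(t)\le C\{\nu t+\omega|\phi_U(\nu t)|(1+\nu t^2)\}e^{-c\nu t^2}Q(t).$$
By (A.1), the factor multiplying $Q(t)$ has integral at most $C$. This completes the proof. $\square$

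### A·3. *Proof of Theorem 1*

If $\bar\nu\le L$, Lemma 2 gives $\sup_{R_n}|\widehat\Psi_j-\Psi_j|\le\Xi_j$ surely. We have $R_n\supset[0{\cdot}01,0{\cdot}99]$, and all norms on polynomials of degree at most $L$ are equivalent. The assertion about specificity and sensitivity therefore follows from (1).

For the first assertion we may assume that $2\eta_n\le1/L$, since otherwise $n\le C$ and the bound is trivial. On $\mathcal E$, the intermediate value theorem then provides $r_0\in R_n$ with $r_0^\circ=\theta$. Put
$$Z=J_e^{-1}\Big\{\sum_jw_j\Xi_j+\Big|\sum_jw_j(Y_j^*-\gamma_j)\Big|\Big\}.$$
Since $w_j\le1$, we have $E(Z^2)\le C(n^{-1}+J_e^{-1})$.

On $\mathcal E$, the criterion defining $\widehat\theta$ is at most $J_eZ$ at $r_0$, and hence also at $\widehat\theta$. Another application of Lemma 2 gives
$$\Big|\sum_jw_j\{\Psi_j(\widehat\theta^\circ)-\gamma_j\}\Big|\le2J_eZ .$$
By (6), the summands all have the same sign, and
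$$J_e^{-1}\sum_jw_j\min(1,a_j|\widehat\theta^\circ-\theta|)\le2LZ.\tag{A.6}$$
Since $a_j\ge c$ and $|\widehat\theta^\circ-\theta|\le1$, we obtain $|\widehat\theta^\circ-\theta|\le CZ$. Also $|\widehat\theta-\widehat\theta^\circ|\le\min_j\Xi_j\le Z$.

By Lemma 2 and (A.2),
$$\omega_j|\widehat b_j(\widehat\theta)-\mathcal B_j|\le\Xi_j+C\min(1,a_j|\widehat\theta^\circ-\theta|).$$
Averaging with weights $w_j/J_e$ and using (A.6), we find that $|\widehat{\mathcal B}-\mathcal B|\le CZ$ on $\mathcal E$. Finally, letting $r\to\theta$ in (6) and using (A.2) gives
$$1/L\le\omega_j\mathcal B_j\le C,\qquad1/L\le\mathcal B\le C.\tag{A.7}$$
The theorem follows because $\mathrm{pr}(\mathcal E^c)\le C/n$. $\square$

### A·4. *Proof of Theorem 2*

Put $d_{ij}=m(X_{ij})-\theta$, $\kappa=E(k_{11})$ and $V=\Gamma-\mathcal BN^{-1}\sum_{j,i}k_{ij}d_{ij}$. Since $\sum_{j,i}\ell_{ij}d_{ij}=m(x)-\theta+\beta_N$, whenever (5) is defined we have
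$$\widehat m(x)-m(x)=\widehat\theta-\theta+\Big(\frac{\mathcal B}{\widehat{\mathcal B}}-1\Big)\{m(x)-\theta\}+\frac{\mathcal B}{\widehat{\mathcal B}}\Big(\beta_N+\frac{e_1^{\rm T}S_N^{-1}V}{\mathcal B}\Big).\tag{A.8}$$

To bound $V$, note that $E|k_{11}|^2\le C/h$, and write
$$\Gamma=\frac1{J_e}\sum_j\frac{Y_j^*}{\omega_j}\sum_i(k_{ij}-\kappa)-(\bar k-\kappa)\frac1{J_e}\sum_ja_jY_j^* .$$
By (3), the first term has mean $\mathcal BE(k_{11}d_{11})$. The groups are independent and $|Y_j^*|\le1$, so its total variance is at most $CJ_e^{-2}\sum_j\nu_j/(\omega_j^2h)=C/(J_eh)$.

Since $\sum_ja_j=\sum_j(\nu_jw_j)^{1/2}\le(NJ_e)^{1/2}$, the second term has second moment at most $C/(J_eh)$. Finally, $N^{-1}\sum k_{ij}d_{ij}$ has mean $E(k_{11}d_{11})$ and total variance at most $C/(Nh)$, and $N\ge J_e$. Hence $E|V|^2\le C/(J_eh)$.

By (B1) and (B2), the eigenvalues of $E(S_N)$ lie in an interval $[2c_0,C]$ with $c_0>0$. Each entry of $S_N$ has variance at most $C/(Nh)$. By Chebyshev's inequality and Theorem 1, the event
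$$\{\|S_N-E(S_N)\|\le c_0,\ \ |\widehat{\mathcal B}/\mathcal B-1|\le1/2\}$$
fails with probability at most $C\{(J_eh)^{-1}+n^{-1}\}$.

On this event $\|S_N^{-1}\|\le C$ and $\sum|\ell_{ij}|\le Ce_1^{\rm T}S_Ne_1\le C$. The weights reproduce polynomials of degree $p$ and vanish when $|X_{ij}-x|>h$, so (B3) gives $|\beta_N|\le Ch^s$. On the event we apply (A.8), (A.7) and Theorem 1. Off the event the error of $\widehat m_{\rm tr}$ is at most 1. Since truncation cannot increase the error, the result follows. $\square$

### A·5. *Proof of Theorem 3*

Let $d_H^2(P,P')=\int(dP^{1/2}-dP'^{1/2})^2$. This quantity is subadditive over products, jointly convex, bounded by the $\chi^2$ divergence, and not increased by applying a common Markov kernel. We use Le Cam's two-point bound: if the laws of the data under two models satisfy $d_H^2\le1$, then under one of them any estimator has mean squared error at least a constant times the squared difference of the targets (Tsybakov, 2009, Ch. 2).

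Take $\theta$, $F_-$ and $F_+$ from a member of $\mathcal P(L)$, and let $\varepsilon\in(0,1)$ be a sufficiently small constant.

*Step* 1: *the term in $J_e$.* Let $h=L^{-1}\min\{1,J_e^{-1/(2s+1)}\}$. Take fixed smooth nonnegative functions $\psi_0$ and $\psi_1$ with disjoint supports in $[-1,1]$, such that $\psi_0(0)=1$ and $\int\psi_1>0$. Define
$$m_0\equiv\theta,\qquad m_1(u)=\theta+\varepsilon h^s(\psi_0-c_h\psi_1)\{(u-x)/h\},$$
where $c_h$ is chosen so that $E\{m_1(X)\}=\theta$. By (B2), $0<c_h\le C$.

For small $\varepsilon$, the function $m_1$ satisfies (B3) and takes values in $[1/(2L),1-1/(2L)]$. Neither $\theta$ nor any $\Psi_j$ has changed, so both models belong to $\mathcal P(2L)$. Moreover
$$\mathfrak e\equiv E\{m_1(X)-\theta\}^2\le C\varepsilon^2\min(1,J_e^{-1}).$$
We claim that the two laws of $(X_1,\ldots,X_\nu,W)$ for one group satisfy
$$d_H^2\le C\mathfrak e/(1+\nu\sigma^2).$$
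Summing over groups then gives $d_H^2\le C\varepsilon^2$ for all the data. Since $m_1(x)-m_0(x)=\varepsilon h^s$, this proves the last assertion of the theorem.

Suppose first that $\nu\sigma^2\le L^2$. The reading $W$ is generated from $K=\sum_i\widetilde Y_i$ by a kernel that depends on neither $m$ nor the covariates, so we may replace $W$ by $K$. Put
$$u_i=\frac{m_1(X_i)-\theta}{(\theta q)^{1/2}},\qquad y_i=\frac{\widetilde Y_i-\theta}{(\theta q)^{1/2}},$$
and write $u_A$ and $y_A$ for their products over $A\subset\{1,\ldots,\nu\}$. The likelihood ratio of covariates and statuses is $\prod_i(1+u_iy_i)$. Under $m_0$ the statuses are independent of the covariates, so the likelihood ratio of $(X_1,\ldots,X_\nu,K)$ is $\sum_Au_AE_0(y_A\mid K)$.

For $|A|=k$, symmetry gives $E_0(y_A\mid K)=\binom\nu k^{-1}\sum_{|A'|=k}y_{A'}$. The $y_{A'}$ are orthonormal, so this variable has second moment $\binom\nu k^{-1}$. The $u_A$ are orthogonal, and therefore
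$$\chi^2=\sum_{k=1}^\nu\{\mathfrak e/(\theta q)\}^k\le C\mathfrak e .$$
This proves the claim in the first case.

Suppose now that $\nu\sigma^2>L^2$. Let $R(w)$ be the square root of the conditional density of $W$ given $X_1,\ldots,X_\nu$ under $m_1$. Under $m_0$, $W$ is independent of the covariates and has density $E\{R(w)^2\}$. Let $R'$ be $R$ with $X_1$ replaced by an independent copy $X_1'$. The inequality of Efron & Stein (1981) gives $\mathrm{var}(R)\le\nu E(R-R')^2/2$, so
$$d_H^2=\int E\{R-(ER^2)^{1/2}\}^2dw\le2\int\mathrm{var}(R)\,dw\le\nu E\int(R-R')^2dw .$$

Given $X_2,\ldots,X_\nu$, we have $R^2=\{1-m_1(X_1)\}f_-+m_1(X_1)f_+$, where $f_\pm$ are the conditional densities of $W$ for the two statuses of the first member. Since $m_1$ is bounded away from 0 and 1,
$$(R-R')^2\le C\{m_1(X_1)-m_1(X_1')\}^2\frac{(f_+-f_-)^2}{f_++f_-}\le C\{m_1(X_1)-m_1(X_1')\}^2(f_+^{1/2}-f_-^{1/2})^2 .$$
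By (A4), the squared Hellinger distance between the laws of $U$ and $U+y$ is at most $Ly^2/(4\sigma^2)$. By convexity,
$$\int(f_+^{1/2}-f_-^{1/2})^2\le\frac{L\,E(B^+-B^-)^2}{4\nu^2\sigma^2}.$$
Hence $d_H^2\le C\mathfrak e/(\nu\sigma^2)$, which proves the claim in the second case.

*Step* 2: *the term in $n$.* We use a relabelling familiar from the study of label noise (Scott et al., 2013). Suppose that $n=n_+$. For $0\le y\le1/(2L)$, keep $F_-$ and set
$$F_+^y=(1-y)F_++yF_-,\qquad m^y\equiv\theta^y=\theta/(1-y).$$
Under each of these models, $B_{ij}$ is independent of $X_{ij}$ and has law $F_\theta$. Only the law of the positive training sample depends on $y$.

Each model belongs to $\mathcal P(2L)$. Indeed, (A1) and the moment bounds are preserved by mixing, the difference of means is $(1-y)\Delta$, and $1/L\le\theta^y\le1-1/(2L)$. The new response curves are $\Psi_j\{(1-y)r\}$, so (6) holds with constant $2L$.

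Take $y_1=1/(4L)$ and $y_2=y_1(1+\varepsilon n^{-1/2})$. Since $F_+^{y_1}\ge y_1(F_++F_-)$ as measures,
$$\chi^2(F_+^{y_2},F_+^{y_1})\le2(y_2-y_1)^2/y_1\le C\varepsilon^2/n .$$
Thus $d_H^2\le C\varepsilon^2$ for all the data, while $\theta^{y_2}-\theta^{y_1}\ge c\varepsilon n^{-1/2}$. This gives the lower bound $c/n$.

If $n=n_-$, the same argument applies with $F_-^y=(1-y)F_-+yF_+$ and $1-m^y\equiv q/(1-y)$. Taking the larger of the bounds from the two steps proves the theorem. $\square$

### A·6. *Proof of Theorem 4*

Here $J_e=N/\omega^2$ and $\mathcal B=\omega\mathcal B_1$, so $v_N$ is of exact order $(J_eh)^{-1}$ by (A.7). By Theorem 1, both $\widehat\theta-\theta$ and $\widehat{\mathcal B}/\mathcal B-1$ are $o_p(v_N^{1/2})$. Section A·4 gives $\beta_N=O_p(h^s)$, and $S_N\to f_X(x)S$ in probability.

With $\epsilon_{ij}=Y_j^*-g_1(X_{ij})$, we have
$$\frac V\omega=\frac1N\sum_{j,i}(k_{ij}-\kappa)\epsilon_{ij}-(\bar k-\kappa)(\bar Y^*-\gamma)-\frac{\mathcal B_1\kappa}N\sum_{j,i}d_{ij}.$$
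The last two terms are $o_p\{(Nh)^{-1/2}\}$. Put $u_{ij}=f_X(x)^{-1}e_1^{\rm T}S^{-1}(k_{ij}-\kappa)$ and $\zeta_j=\sum_iu_{ij}\epsilon_{ij}$. Then (A.8) and the bound on $E|V|^2$ give
$$\widehat m(x)-m(x)-\beta_N=(N\mathcal B_1)^{-1}\sum_j\zeta_j+o_p(v_N^{1/2}).\tag{A.9}$$
The $\zeta_j$ are independent and identically distributed with mean zero. Omitting $j$, we have $E|u_1|=O(1)$, $E(u_1^2)=O(h^{-1})$ and $E(u_1^4)=O(h^{-3})$. Since $|\mathcal B_1|\le1$, the functions $g_1$ are equicontinuous at $x$, and so
$$E(u_1^2\epsilon_1^2)\sim\Lambda g_1(x)\{1-g_1(x)\}/\{hf_X(x)\}.$$

For $\nu\ge2$, the argument leading to (3) also gives
$$E(Y^*-\gamma\mid X_1,X_2)=\mathcal B_1(d_1+d_2)+\mathcal Cd_1d_2,\qquad\mathcal C=b'(\theta)/(\nu-1).$$
Using $(Y^*-\gamma)^2=\gamma(1-\gamma)+(1-2\gamma)(Y^*-\gamma)$, we obtain
$$E(\epsilon_1\epsilon_2\mid X_1,X_2)=\gamma(1-\gamma)+\{1-2\gamma-\mathcal B_1(d_1+d_2)\}\{\mathcal B_1(d_1+d_2)+\mathcal Cd_1d_2\}+\mathcal B_1^2d_1d_2 .$$
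Terms that involve at most one covariate are orthogonal to $u_1u_2$. The others are $O(\mathcal B_1^2+|\mathcal C|)=O(1/\nu)$, by (A.2). Hence $E(u_1u_2\epsilon_1\epsilon_2)=O(1/\nu)$, and
$$E(\zeta^2)=\nu E(u_1^2\epsilon_1^2)+O(\nu)\sim\nu E(u_1^2\epsilon_1^2).$$
The leading term of (A.9) therefore has variance $v_N\{1+o(1)\}$.

Next write $\zeta=(Y^*-\gamma)\sum_iu_i-\mathcal B_1\sum_iu_id_i$. The fourth moment formula for independent sums gives
$$E(\zeta^4)\le C(\nu h^{-3}+\nu^2h^{-2}+\nu^4\mathcal B_1^4),\qquad\nu^4\mathcal B_1^4\le C\nu^2 .$$
The Lyapunov ratio is $O\{(Nh)^{-1}+J^{-1}\}$, which tends to zero. This proves asymptotic normality.

Finally,
$$\widehat g=\bar Y^*+\mathcal B_1\{m(x)-\theta+\beta_N\}+e_1^{\rm T}S_N^{-1}V/\omega=g_1(x)+o_p(1).$$
In probability, $\widehat b_1(\widehat\theta)/\mathcal B_1=\widehat{\mathcal B}/\mathcal B\to1$ and $hN^{-1}\sum k_{ij}k_{ij}^{\rm T}\to f_X(x)S^*$. Thus $Nh\sum\ell_{ij}^2\to\Lambda/f_X(x)$ and $\widehat v_N/v_N\to1$ in probability. $\square$

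### A·7. *Proof of Proposition 1*

Constants may now also depend on $f_0$. In case (i), $\Psi$ is nondecreasing. By (A.2), $\Psi'(r)=a\omega b(r)\ge a/(2L)$ whenever $r\in[0,1]$ and $|r-\theta|\le c/a$. This gives (6).

In case (ii), take $\nu_0>L$, so that all of (A2) applies. By Lemma 1 and (A2), the variance $\sigma_r^2$ of $F_r$ lies in $[c,C]$. Put $\psi_r(t)=\exp(\mathrm i\mu_rt-\sigma_r^2t^2/2)$. For $0<t\le1$ we have $|\phi_r-\psi_r|\le Ct^3$, and hence
$$\big|\phi_r^{\nu-1}\delta/t-\mathrm i\Delta\psi_r^\nu\big|\le C(t+\nu t^3)e^{-c\nu t^2}\le C\nu^{-1/2}e^{-c\nu t^2/2}.$$
The integral of the left-hand side over $t>1$ is at most $Ce^{-c\nu}$. By (2), (A.1) and Fourier inversion, uniformly in $r\in[0,1]$,
$$\omega b(r)=\Delta\,\varphi_r(y_r)+O(\nu^{-1/2}),\qquad y_r=a(t_0-\mu_r).$$
Here $\varphi_r$ is the density of $\nu^{1/2}\sigma_rZ_0/\omega+\nu U/\omega$, with $Z_0$ standard normal and independent of $U$.

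Both summands have mean zero and bounded variance. One of them has a density bounded below, uniformly, on each compact set: the first if $\nu\sigma^2\le L^2$, and the second otherwise. Thus $\varphi_r$ is also uniformly bounded below on each compact set.

At prevalence $r$, the reading has mean $\mu_r$ and variance at most $C/a^2$. Since $1/L\le\gamma\le1-1/L$, Chebyshev's inequality gives $|y_\theta|\le C_1$. It also gives a constant $C_2>C_1$ such that $\Psi(r)\le1/(2L)$ if $y_r\ge C_2$, and $\Psi(r)\ge1-1/(2L)$ if $y_r\le-C_2$. As $y_r$ decreases in $r$, this proves (6), with constant $2L$, when $|y_r|\ge C_2$.

If $|y_r|<C_2$, then $|y_{r'}|<C_2$ for every $r'$ between $r$ and $\theta$. For $\nu_0$ large enough, $\Psi'(r')=a\omega b(r')\ge ca$ on that interval. Integration gives (6). $\square$

## REFERENCES

BUSA-FEKETE, R., DICK, T., GENTILE, C., KAPLAN, H., KOREN, T. & STEMMER, U. (2025). Nearly optimal sample complexity for learning with label proportions. arXiv:2505.05355.

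DELAIGLE, A. & HALL, P. (2012). Nonparametric regression with homogeneous group testing data. *Ann. Statist.*, **40**, 131–158.

DELAIGLE, A. & HALL, P. (2015). Nonparametric methods for group testing data, taking dilution into account. *Biometrika*, **102**, 871–887.

DELAIGLE, A., HALL, P. & WISHART, J. (2014). New approaches to non- and semi-parametric regression for univariate and multivariate group testing data. *Biometrika*, **101**, 567–585.

DELAIGLE, A. & MEISTER, A. (2011). Nonparametric regression analysis for group testing data. *J. Amer. Statist. Assoc.*, **106**, 640–650.

DORFMAN, R. (1943). The detection of defective members of large populations. *Ann. Math. Statist.*, **14**, 436–440.

EFRON, B. & STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.*, **9**, 586–596.

FAN, J. & GIJBELS, I. (1996). *Local Polynomial Modelling and its Applications*. Chapman & Hall, London.

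GIL-PELAEZ, J. (1951). Note on the inversion theorem. *Biometrika*, **38**, 481–482.

HALL, P. & MEISTER, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.*, **35**, 1535–1558.

MCMAHAN, C.S., TEBBS, J.M. & BILDER, C.R. (2013). Regression models for group testing data with pool dilution effects. *Biostatistics*, **14**, 284–298.

NEUMANN, M.H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparam. Statist.*, **7**, 307–330.

SCOTT, C., BLANCHARD, G. & HANDY, G. (2013). Classification with asymmetric label noise: consistency and maximal denoising. *Proc. Mach. Learn. Res.*, **30**, 489–511.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

WANG, D., MCMAHAN, C.S. & GALLAGHER, C.M. (2015). A general regression framework for group testing data, which incorporates pool dilution effects. *Statist. Med.*, **34**, 3606–3621.

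WANG, D., MOU, X., LI, X. & HUANG, X. (2020). Local polynomial regression for pooled response data. *J. Nonparam. Statist.*, **32**, 814–837.

WARASI, M.S., MCMAHAN, C.S., TEBBS, J.M. & BILDER, C.R. (2017). Group testing regression models with dilution submodels. *Statist. Med.*, **36**, 4860–4872.

WEIN, L.M. & ZENIOS, S. (1996). Pooled testing for HIV screening: capturing the dilution effect. *Oper. Res.*, **44**, 543–569.

YANG, C.-H. & HONG, W.-Y. (2026). Bayesian group testing regression with a shape-free dilution curve for pools of mixed sizes. arXiv:2609.08439.
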